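# The worst case of the double phase algorithm for column subset selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belhadji, Bardenet and Chainais proposed to select $k$ columns of a matrix with a projection determinantal point process (DPP). In their experiments it came second to the double phase algorithm, which samples $c\asymp k\log k$ columns and prunes them with a rank-revealing QR factorization. They regarded the weak guarantee of that algorithm, a factor $k^2\log k$ on the squared error, as too pessimistic. We prove that this guarantee cannot be improved. It is attained with high probability on one explicit matrix, for every value of $c$ and every implementation of strong rank-revealing QR. More generally, we determine the worst case up to constants in terms of the sparsity and flatness parameters introduced for the DPP. If the pruning uses pivoted QR, the worst case becomes $\exp(\Theta(\sqrt k))$. Even pruning to the best-conditioned submatrix loses a factor $\Omega(k\log k)$. None of these variants can therefore share the factor $k+1$ of the DPP.

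## 1 Introduction

Column subset selection (CSS) approximates a matrix $X$ by its projection onto $k$ of its own columns. A selection is judged by its *approximation ratio*, the squared Frobenius error divided by that of rank-$k$ principal component analysis. No method can guarantee a ratio below $k+1$ (Deshpande et al., 2006).

Belhadji, Bardenet and Chainais (2018) sample the columns from a projection DPP. Their bound involves the number $p$ of nonzero leverage scores and the flatness $\beta$ of the trailing spectrum. For a matrix with $d$ columns, it gives an expected ratio of at most $1+k\zeta$, where $\zeta=\beta p/(d-k)$. The expected ratio is also at most $k+1$ (Cortinovis and Kressner, 2024).

On real data, however, Belhadji et al. obtained smaller errors with the double phase algorithm of Boutsidis, Mahoney and Drineas (2009). Its proven ratio is only $O(k^2\log k)$, and they call its bounds "overly pessimistic". If double phase satisfied the bounds of the DPP, it would improve on their method at no theoretical cost.

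We show that it does not. The table gives our results for $c\ge 32k\log k$ preselected columns. Our upper bounds hold with probability $0.9$ for large $k$, and our lower bounds with probability $1-k^{-\alpha}$ for any fixed $\alpha$. The last two rows place no restriction on $\zeta$.

| Algorithm | Worst-case ratio |
|---|---|
| Projection DPP (known, in expectation) | at most $1+\min\{k\zeta,\,k\}$ |
| Leverage sampling, then strong RRQR | $\Theta(1+\min\{c\zeta,\,ck\})$ |
| Mixed sampling, then strong RRQR | $\Theta(1+\min\{c\zeta,\,k^2\})$ |
| Leverage sampling, then pivoted QR | $\exp(\Theta(\sqrt k))$ for $c\le e^{\sqrt k}$ |
| Leverage sampling, then best-conditioned submatrix | $\Omega(c)$ |

The obstacle to a lower bound is that leverage sampling rescales all sampled columns to the same length. This destroys examples that mislead a pivoting rule through unequal lengths. We restore the effect of a short column by replacing it with two columns that share a private coordinate. On a graph, this amounts to subdividing an edge.

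Section 2 fixes notation and Section 3 recalls earlier results. Section 4 describes the algorithm on graphs and gives a small example. Section 5 states the theorems, which are proved in Appendix A.

## 2 Notation

Let $[n]=\{1,\dots,n\}$, and let $X\in\mathbb R^{N\times d}$ have rank greater than $k$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. The matrix $V_k\in\mathbb R^{d\times k}$ holds the first $k$ right singular vectors. Its rows are $v_i^\top$, and $\ell_i=\|v_i\|^2$ are the $k$-leverage scores. We write $E=X-XV_kV_k^\top$.

For $S\subset[d]$, let $\Pi_S$ be the orthogonal projector onto the span of the columns $X_{:,S}$. The approximation ratio is
$$\rho(S)=\|X-\Pi_SX\|_{\rm Fr}^2\,/\,\|E\|_{\rm Fr}^2 .$$
Following Belhadji et al. (2018), let $p=|\{i:\ell_i>0\}|$ and $\beta=(d-k)\sigma_{k+1}^2/\|E\|_{\rm Fr}^2$. We set
$$\zeta=\frac{\beta p}{d-k}=\frac{p\,\sigma_{k+1}^2}{\|E\|_{\rm Fr}^2},\qquad c_*=\tfrac15\,k\log k .$$

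## 3 Related Work

### 3.1 The projection DPP

The projection DPP draws a $k$-subset $S$ with probability $\det((V_k)_{S,:})^2$. Belhadji et al. (2018, Section 5.1) prove that $\mathbb E\rho(S)\le1+\beta k(p-k)/(d-k)$, which is at most $1+k\zeta$. The bound $k+1$ follows from the next result. Epperly (2025) showed that it is equivalent to a regression theorem of Dereziński and Warmuth (2017).

**Theorem 1** (Cortinovis and Kressner, 2024). *Let $Q\in\mathbb R^{d\times k}$ have orthonormal columns, and draw a $k$-subset $S$ with probability $\det(Q_{S,:})^2$. For every matrix $Y$ with $d$ columns,*
$$\mathbb E\|Y-Y_{:,S}Q_{S,:}^{-\top}Q^\top\|_{\rm Fr}^2\le(k+1)\|Y-YQQ^\top\|_{\rm Fr}^2 .$$

### 3.2 The double phase algorithm

The first phase draws $i_1,\dots,i_c$ independently from a distribution $\pi$ on $[d]$. It forms the matrix $A\in\mathbb R^{k\times c}$ with columns $v_{i_t}/\sqrt{c\pi_{i_t}}$. Two distributions are in use:
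$$\pi_i=\frac{\ell_i}{k}\quad\text{(leverage)},\qquad \pi_i=\frac{\ell_i}{2k}+\frac{\|E_{:,i}\|^2}{2\|E\|_{\rm Fr}^2}\quad\text{(mixed)}.$$
Belhadji et al. describe the first. Boutsidis et al. use the second to obtain a spectral norm bound.

The second phase selects $T\subset[c]$ of size $k$ such that $A_T=A_{:,T}$ is invertible, and returns $S=\{i_t:t\in T\}$. If $A$ has rank below $k$, we allow any set of at most $k$ sampled columns.

For $f\ge1$, call the second phase *$f$-dominant* if all entries of $A_T^{-1}A$ are at most $f$ in absolute value. The strong rank-revealing QR (RRQR) algorithms of Gu and Eisenstat (1996) have this property, whatever their initialization or order of swaps. Local and global volume maximization are $1$-dominant.

**Theorem 2** (Boutsidis et al., 2009; see Belhadji et al., 2018, Section 3.5). *For a suitable $c=\Theta(k\log k)$ and strong RRQR with constant $f$, with probability at least $0.8$,*
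$$\rho(S)=O(k^2\log k).\tag{1}$$
*Under mixed sampling, with probability at least $0.8$,*
$$\|X-\Pi_SX\|_2^2=O\big(k^2\log k\,\|E\|_2^2+k^{3/2}\log^{1/2}k\,\|E\|_{\rm Fr}^2\big).\tag{2}$$

We know of no earlier lower bound for (1) beyond the universal $k+1$.

### 3.3 Hard instances for pivoting

A maximum-volume submatrix of $V_k$ can have an inverse of squared norm $1+k(d-k)$ (Goreinov et al., 1997; see also Sun, 2026). Cortinovis and Kressner (2024, Example 2.8) show that greedy selection on $V_k$ can have a large ratio even for $k=1$.

Pivoted QR fails on the matrix of Kahan (1966). Its standard bound for orthonormal rows is exponential in $k$ (Drmač and Gugercin, 2016), and Chen et al. (2026) report failures under low coherence. These results concern pivoting without the sampling and rescaling of the first phase. Our example for pivoted QR starts from a banded version of Kahan's matrix.

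Our other examples are graphs. There, leverage sampling is sampling by effective resistance (Spielman and Srivastava, 2011), and the projection DPP is the weighted uniform spanning tree (Burton and Pemantle, 1993). Avron and Boutsidis (2013) relate subset selection to spanning trees, and Nesterenko (2025) builds badly conditioned subspaces from series-parallel graphs. The poor conditioning of maximum-weight spanning trees is familiar from Vaidya's preconditioners (Bern et al., 2006).

## 4 Interpolation and Spanning Trees

### 4.1 From interpolation to column subset selection

Let $V\in\mathbb R^{d_0\times k}$ have orthonormal columns, and let $z\notin\operatorname{Span}V$. Let $y$ be the unit vector along $z-VV^\top z$. For $\sigma>1$ and an integer $r\ge1$, all our examples have the form
$$X=\begin{pmatrix}\sigma V^\top&0\\ y^\top&0\\0&I_{r-1}\end{pmatrix}.\tag{3}$$
Then $\|E\|_2=1$, $\|E\|_{\rm Fr}^2=r$ and $\zeta\le d_0/r$. The matrix $V_k$ is $V$ padded with zero rows, up to a rotation that affects none of the algorithms.

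For $|S|\le k$, set $\gamma(S)=\infty$ if $(V_k)_{S,:}$ has rank below $k$. Otherwise, let $\hat z$ be the unique vector of $\operatorname{Span}V$ that agrees with $z$ on $S$, and set $\gamma(S)=\|z-\hat z\|^2/\|z\|^2$.

**Lemma 3.** *For the matrix (3),*
$$\|X-\Pi_SX\|_{\rm Fr}^2\ge\|X-\Pi_SX\|_2^2\ge\big(\gamma(S)^{-1}+\sigma^{-2}\big)^{-1}.$$

*Proof.* Let $g\ne0$ lie in the span of $V$ and $y$ and vanish on $S\cap[d_0]$. The vector $q=(V^\top g/\sigma,\ y^\top g,\ 0)$ satisfies $X^\top q=(g,0)$, so $\Pi_Sq=0$. Hence
$$\|X-\Pi_SX\|_2^2\ge\frac{\|g\|^2}{\|q\|^2}\ge\frac{\|g\|^2}{\sigma^{-2}\|g\|^2+(y^\top g)^2}.$$
If $\gamma(S)=\infty$, we can take $g\in\operatorname{Span}V$, so that $y^\top g=0$. Otherwise take $g=z-\hat z$, for which $|y^\top g|=|y^\top z|\le\|z\|$. ∎

### 4.2 The algorithm on a graph

Take a connected graph with $k+1$ vertices, oriented edges and weights $w_e>0$. For a function $u$ on the vertices, let $\nabla_eu$ be its increment along $e$, and let $\mathcal E(u)=\sum_ew_e(\nabla_eu)^2$. Let $V$ be an orthonormal basis of the $k$-dimensional space of vectors $(\sqrt{w_e}\,\nabla_eu)_e$.

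The invertible square submatrices of $V$ correspond to spanning trees. Moreover $\ell_e=w_eR_e$, where $R_e=\max_u(\nabla_eu)^2/\mathcal E(u)$ is the effective resistance. If an endpoint of $e$ has weighted degree $\Delta$, testing with its indicator gives the first inequality in
$$1/\Delta\le R_e\le1/w_e.\tag{4}$$
Define the *priority* of an edge by $\omega_e=w_e/(k\pi_e)$. Under leverage sampling, $\omega_e=1/R_e$.

**Lemma 4.** *Suppose $A_T$ is invertible, and let $S$ be the corresponding tree.*

1. *If $T$ is $f$-dominant, then $\omega_e\le f^2\omega_{e'}$ for every sampled edge $e$ and every $e'$ on the path of $S$ between the endpoints of $e$.*
2. *We have $\sigma_{\min}(A_T)^2=\frac kc\lambda(S)$, where $\lambda(S)$ is the minimum of $\sum_{e\in S}\omega_e(\nabla_eu)^2/\mathcal E(u)$ over nonconstant $u$.*

*Proof.* Let $x\in\mathbb R^k$ satisfy $Vx=(\sqrt{w_e}\nabla_eu)_e$. Then $\|x\|^2=\mathcal E(u)$, and the column of $A$ for $e$ has inner product $\sqrt{k\omega_e/c}\,\nabla_eu$ with $x$. This proves the second claim. The increment $\nabla_eu$ is the signed sum of the increments along the tree path. The corresponding entries of $A_T^{-1}A$ are therefore $\pm\sqrt{\omega_e/\omega_{e'}}$, which proves the first. ∎

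Thus double phase returns an approximate minimum spanning tree for the effective resistances, whereas the DPP returns a random spanning tree.

### 4.3 A motivating example

Let $k=2m$. Join two vertices by a *spine* of $m$ edges of weight $1$, and by $m$ *bypasses*, each a path of two edges of weight $1/4$. Let $z$ equal $1$ along the spine and $0$ elsewhere. Use leverage sampling and $f\le\sqrt2$.

Spine edges have priority greater than $1$, and bypass edges have priority at most $1/2$ by (4). Suppose that the whole spine is sampled. By Lemma 4, either $\gamma(S)=\infty$ or $S$ contains the spine. In the latter case, the interpolant has increment $m$ on the unselected edge of each bypass. Either way $\gamma(S)\ge k^2/16$.

Identifying the two ends of the spine shows that its leverage scores are at least $1-1/m$. It is therefore fully sampled except with probability at most $me^{-(1-1/m)c/k}$.

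Take $k=100$, $\sigma=200$, $r=1$, and the value $c=10k$ typical of the experiments of Belhadji et al. We obtain a $101\times150$ matrix on which double phase has ratio above $600$ with probability above $0.99$. The expected ratio of the DPP is at most $101$.

## 5 Main Results

Each lower bound below holds on an event that depends only on the first phase. On that event, it holds for every output allowed to the second phase.

### 5.1 Matching bounds for strong RRQR

**Theorem 5.** *Fix $f\ge1$ and $\alpha>0$. There are $\kappa>0$ and $k_0$ with the following property. Let $k\ge k_0$, $c_0\ge c_*$ and $\zeta_0>0$, and choose one of the two sampling distributions. There is a real matrix with $\zeta\le\zeta_0$ such that, for each $c$ outside the open interval $(c_*,c_0)$, with probability at least $1-k^{-\alpha}$, every $f$-dominant second phase gives*
$$\rho(S)\ge\kappa\min\{c_0\zeta_0,\ c_0k\}\quad\text{(leverage)},\qquad \rho(S)\ge\kappa\min\{c_0\zeta_0,\ k^2\}\quad\text{(mixed)}.$$

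For $c_0=c$, these bounds are matched by the next proposition. Its term $ck$ is the bound of Boutsidis et al. The terms $c\zeta$ and $k^2$ refine their analysis.

**Proposition 6.** *Let $k\ge2$, $c\ge32k\log k$ and $\delta\in(0,1)$. For every $X$, with probability at least $1-\delta-1/k$, every $f$-dominant second phase gives*
$$\rho(S)\le1+\frac{2f^2}{\delta}\min\{c\zeta,\ ck\}\quad\text{(leverage)},\qquad \rho(S)\le1+\frac{4f^2}{\delta}\min\{c\zeta,\ k^2\}\quad\text{(mixed)}.$$

Belhadji et al. tune $c$ on each dataset and also report the best of several runs. The choice $c_0=c_*$ shows that neither device repairs the worst case.

**Corollary 7.** *Fix $f\ge1$ and $\alpha>1$, let $k$ be large, and use an $f$-dominant second phase.*

1. *Under leverage sampling, there is one matrix, with $k+1$ rows and fewer than $2k$ columns, on which the best of $k^{\alpha-1}$ runs has ratio $\Omega(k^2\log k)$ with probability at least $1-1/k$. The values of $c$ may be chosen adaptively.*
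2. *Under mixed sampling, there is one matrix with $\|E\|_2=1$ and $\|E\|_{\rm Fr}^2=O(\log k)$ on which, for each $c$, we have $\|X-\Pi_SX\|_2^2=\Omega(k^2\log k)$ with probability at least $1-k^{-\alpha}$.*

So (1) is attained under leverage sampling and (2) under mixed sampling. Under mixed sampling, the logarithm in (1) can be removed, and nothing more.

The small number of columns is not essential. Replacing every column by $D$ copies scaled by $D^{-1/2}$ changes neither the nonzero singular values, the law of $A$, nor the errors. Corollary 7 therefore also holds with arbitrarily many columns.

### 5.2 Other second phases

The usual practical substitute for strong RRQR is pivoted QR. At each step it selects a column farthest from the span of the previous ones.

**Theorem 8.** *Use leverage sampling followed by pivoted QR, with arbitrary tie-breaking.*

1. *For each $\alpha>0$ there is $\kappa>0$ such that the following holds for large $k$. On one matrix, for each $c$, we have $\rho(S)\ge e^{\kappa\sqrt k}$ with probability at least $1-k^{-\alpha}$.*
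2. *For $k,c,\delta$ as in Proposition 6 and every $X$, we have $\rho(S)\le1+c\,e^{C\sqrt k}/\delta$ with probability at least $1-\delta-1/k$. Here $C$ is an absolute constant.*

One could instead hope for a better rank-revealing algorithm. Call the second phase *$f$-optimal* if $\sigma_{\min}(A_T)\ge f^{-1}\max_{|T'|=k}\sigma_{\min}(A_{T'})$.

**Theorem 9.** *Fix $f\ge1$ and $\alpha>0$, and use leverage sampling. There are $\kappa>0$ and $k_0$ such that, for $k\ge k_0$ and $c_0\ge c_*$, some matrix has the following property. For each $c\notin(c_*,c_0)$, with probability at least $1-k^{-\alpha}$, every $f$-optimal second phase gives $\rho(S)\ge\kappa c_0$.*

In particular, one matrix forces a ratio $\Omega(k\log k)$ for all $c$. Preselection alone is not responsible for these losses, as this consequence of Theorem 1 shows.

**Proposition 10.** *For $k,c,\delta$ as in Proposition 6, draw $T$ with probability proportional to $\det(A_T)^2$. Then $\rho(S)\le1+(4k+8)/\delta$ with probability at least $1-\delta-1/k$.*

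## 6 Conclusion

The parameters that Belhadji et al. introduced for their DPP also govern its main competitor. When $\zeta\le1$ and $c\asymp k\log k$ is large enough, double phase with strong RRQR satisfies the bound $1+k\zeta$ up to a factor $\log k$, and that factor is necessary. In this regime (1) is indeed pessimistic. As $\zeta$ grows, the guarantee of the DPP stops at $k+1$, while the worst case of double phase keeps growing until it reaches $k^2\log k$, or $k^2$ under mixed sampling.

Apart from Section 4.3, our lower bounds are asymptotic, with unoptimized constants. They do not contradict the good behavior observed on data.

We leave open whether Theorem 9 is sharp. Goreinov et al. (1997) conjectured that every real $c\times k$ matrix with orthonormal columns has a $k\times k$ submatrix whose inverse has norm at most $\sqrt c$. By (5) below, this would give a matching upper bound $O(c)$.

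## References

- H. Avron and C. Boutsidis (2013). Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34.
- A. Belhadji, R. Bardenet and P. Chainais (2018). A determinantal point process for column subset selection. arXiv:1812.09771.
- M. Bern, J. Gilbert, B. Hendrickson, N. Nguyen and S. Toledo (2006). Support-graph preconditioners. *SIAM J. Matrix Anal. Appl.* 27.
- C. Boutsidis, M. Mahoney and P. Drineas (2009). An improved approximation algorithm for the column subset selection problem. *SODA*; revised version arXiv:0812.4293.
- R. Burton and R. Pemantle (1993). Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances. *Ann. Probab.* 21.
- L. Chen et al. (2026). Iteris: agentic research loops for computational mathematics. Preprint (cited from memory; not used in any proof).
- A. Cortinovis and D. Kressner (2024). Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation. arXiv:2412.13992.
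- M. Dereziński and M. Warmuth (2017). Unbiased estimates for linear regression via volume sampling. arXiv:1705.06908.
- A. Deshpande, L. Rademacher, S. Vempala and G. Wang (2006). Matrix approximation and projective clustering via volume sampling. *Theory Comput.* 2.
- Z. Drmač and S. Gugercin (2016). A new selection operator for the discrete empirical interpolation method. *SIAM J. Sci. Comput.* 38.
- E. Epperly (2025). Adaptive randomized pivoting and volume sampling. arXiv:2510.02513.
- S. Goreinov, E. Tyrtyshnikov and N. Zamarashkin (1997). A theory of pseudoskeleton approximations. *Linear Algebra Appl.* 261.
- M. Gu and S. Eisenstat (1996). Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.* 17.
- K. Joag-Dev and F. Proschan (1983). Negative association of random variables with applications. *Ann. Statist.* 11.
- W. Kahan (1966). Numerical linear algebra. *Canad. Math. Bull.* 9.
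- Y. Nesterenko (2025). About subspaces the most deviating from the coordinate ones. arXiv:2511.02387.
- D. Spielman and N. Srivastava (2011). Graph sparsification by effective resistances. *SIAM J. Comput.* 40.
- B. Sun (2026). Selecting $2\times2$ submatrices with optimally bounded inverses. arXiv:2611.34506.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

## A Proofs

### A.1 A technical lemma

**Lemma 11.** *Let $k\ge10$. Consider disjoint pairs of columns, each column having sampling probability in $[1/(4k),1/k]$.*

1. *If there are at least $k/2$ pairs and $c\le c_*$, some pair is entirely missed, except with probability at most $e^{-\sqrt k/2}$.*
2. *Fix at most $k$ groups of $M\ge20(\alpha+2)$ pairs each. If $c\ge c_*$, every group contains a fully sampled pair, except with probability at most $2^Mk^{-\alpha-1}$.*

*Proof.* If $c\le c_*$, a given pair is missed with probability at least $(1-2/k)^c\ge e^{-5c/(2k)}\ge k^{-1/2}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Hence all pairs are hit with probability at most $(1-k^{-1/2})^{k/2}\le e^{-\sqrt k/2}$.

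If a group has no fully sampled pair, then one of $2^M$ sets of $M$ columns is entirely missed. For $c\ge c_*$, each such event has probability at most $e^{-cM/(4k)}\le k^{-M/20}$. A union bound concludes. ∎

### A.2 The graph for Theorems 5 and 9

Set
$$M=\lceil73f^2+20(\alpha+2)\rceil,\quad m=\Big\lfloor\frac{k}{2M+2}\Big\rfloor,\quad b=k-m(M+1),\quad L=\frac{c_0}{12Mk}.$$
Then $b\ge k/2\ge m$. Choose $k_0=k_0(f,\alpha)$ so large that $L\ge4$ and $m\ge\max\{9M^2,\,k/(4M)\}$.

Start with vertices $s_0,\dots,s_m$ and add the following edges, all oriented from $s_0$ towards $s_m$.

- For each $j\in[m]$, a *shortcut* from $s_{j-1}$ to $s_j$, of weight $M/L$.
- For each $j\in[m]$, $M$ *detours* from $s_{j-1}$ to $s_j$. Each consists of two edges of weight $1$ through a new midpoint.
- $b$ *bypasses* from $s_0$ to $s_m$. Each consists of two edges of weight $\theta\le1$ through a new midpoint.

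The shortcut and detours with index $j$ form the $j$-th *link*. The graph has $k+1$ vertices and $2k-m$ edges.

**Leverage scores and priorities.** By (4), detour and bypass edges have leverage scores in $[1/2,1]$. Each shortcut has an endpoint of weighted degree $2M+2M/L\le3M$, and it is parallel to $M$ paths of resistance $2$. Hence $1/(3M)\le R_e\le2/M$ and $\ell_e\ge1/(3L)$ for shortcuts.

We assume that every edge satisfies
$$\ell_e/(2k)\le\pi_e\le\ell_e/k.\tag{H}$$
This is clear for leverage sampling, and is checked below for mixed sampling. It gives $1/R_e\le\omega_e\le2/R_e$, so
$$\omega_e\ge M/2\ \text{ (shortcuts)},\qquad1\le\omega_e\le4\ \text{ (detours)},\qquad\theta\le\omega_e\le4\theta\ \text{ (bypasses)}.$$

**The residual.** Let $z_e=\sqrt{w_e}\,\eta_e$, where $\eta_e$ equals $1$ on shortcuts, $-1/L$ on detour edges and $0$ on bypass edges. The flow $(w_e\eta_e)$ is a circulation in each link, so $z\perp\operatorname{Span}V$. Also
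$$\frac{mM}L\le\|z\|^2=\frac{mM}{L}\Big(1+\frac2L\Big)\le\frac{3mM}{2L}.$$
We use the matrix (3) with $\sigma^2=kc_0$.

Every edge has $z_e^2\le M/L$, hence $y_e^2\le1/m\le4M/k$. If $r\ge c_0/k=12ML$, then $y_e^2/r\le1/(3Lk)\le\ell_e/k$. So mixed sampling satisfies (H) whenever $r\ge c_0/k$.

**Bad trees.** A simple path from $s_0$ to $s_m$ is either a bypass, or crosses each link by its shortcut or by a detour. Call a spanning tree *bad* if its path from $s_0$ to $s_m$ uses at least $m/2$ shortcuts.

Let $S$ be bad, and let $u$ satisfy $\nabla_eu=\eta_e$ on $S$. Then
$$\tau:=u(s_m)-u(s_0)\ge\frac m2-\frac m2\cdot\frac2L\ge\frac m4 .$$
The tree contains exactly one edge of each bypass. On that edge $\nabla_eu=0$, so on the other $\nabla_eu=\tau$. Therefore
$$\gamma(S)\ge\frac{b\theta\tau^2}{\|z\|^2}\ge\frac{b\theta\,mL}{24M}\ge\frac{b\theta\,c_0}{1152M^3}.\tag{B}$$

**The first phase.** If $c\le c_*$, Lemma 11 shows that both edges of some bypass are missed, except with probability $e^{-\sqrt k/2}$. Then $A$ has rank below $k$.

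If $c\ge c_0$, consider two events:

- (G1) every link has a fully sampled detour;
- (G2) at most $m/M$ shortcuts are missed.

By Lemma 11, (G1) fails with probability at most $2^Mk^{-\alpha-1}$. Each shortcut has $\pi_e\ge1/(6Lk)=2M/c_0$. A fixed set of more than $m/M$ shortcuts is thus missed with probability at most $e^{-2m}$, and (G2) fails with probability at most $2^me^{-2m}$.

In both ranges of $c$, the total failure probability is at most $k^{-\alpha}$ for large $k$. Whenever $A$ has rank below $k$, we have $\gamma(S)=\infty$ and (B) holds trivially. It remains to show that the output is bad when $A$ has rank $k$ and (G1) and (G2) hold.

### A.3 Proof of Theorem 5 and Corollary 7

Take $\theta=1/(5f^2)$, and let $S$ come from an $f$-dominant second phase.

Every sampled shortcut belongs to $S$. Indeed, the shortcuts contain no cycle, so the tree path of an unselected shortcut contains an edge of priority at most $4$. Since $M/2>4f^2$, Lemma 4 forbids this for a sampled shortcut.

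Since $1>4\theta f^2$, the same lemma shows that $S$ joins the endpoints of each sampled detour edge without using a bypass edge. By (G1), the path from $s_0$ to $s_m$ therefore runs through the links. It uses all sampled shortcuts, so $S$ is bad by (G2).

As $b\ge k/2$, inequality (B) and Lemma 3 give
$$\|X-\Pi_SX\|_2^2\ge\kappa'kc_0,\qquad\rho(S)\ge\kappa'kc_0/r,$$
where $\kappa'>0$ depends only on $f$ and $\alpha$. Choose
$$r=\lceil2k/\zeta_0\rceil\quad\text{(leverage)},\qquad r=\lceil\max\{2k/\zeta_0,\ c_0/k\}\rceil\quad\text{(mixed)}.$$
Then $\zeta\le2k/r\le\zeta_0$ and (H) holds. Since $\lceil x\rceil\le2\max\{x,1\}$, Theorem 5 follows with $\kappa=\kappa'/4$.

For Corollary 7, take $c_0=c_*$ and $\zeta_0=2k$. Then $r=1$ under leverage sampling, and $r=\lceil\frac15\log k\rceil$ under mixed sampling. The probability bound holds for every $c$, hence conditionally on earlier runs. A union bound over the runs concludes. ∎

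### A.4 Proof of Theorem 9

Take $\theta=1/b$ and $r=1$.

*Trees that are not bad are poorly conditioned.* In such a tree, the path from $s_0$ to $s_m$ is a bypass or uses more than $m/2$ detours. In both cases $\sum1/\omega_e\ge m/4$ along the path. Let $u$ increase by $1$ along it, with increments proportional to $1/\omega_e$, and have increment zero on the other tree edges. Then $\sum_{e\in S}\omega_e(\nabla_eu)^2\le4/m$. The bypasses alone give $\mathcal E(u)\ge b\theta/2=1/2$. Thus $\lambda(S)\le8/m$.

*Some sampled tree is much better conditioned.* Form $S^*$ from the sampled shortcuts and one fully sampled detour in each other link. Attach every remaining midpoint by one sampled edge, which exists because $A$ has rank $k$.

For any $u$, let $Q=\sum_{e\in S^*}\omega_e(\nabla_eu)^2$. Let $Q_j$ be the part of this sum in link $j$, and $Q_0$ the part on the bypasses.

The endpoints of an edge of link $j$ are joined by at most three tree edges of that link, each of priority at least $1$. Hence $(\nabla_eu)^2\le3Q_j$. The link has total weight at most $3M$, so it contributes at most $9MQ_j$ to $\mathcal E(u)$.

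By (G2), the tree path from $s_0$ to $s_m$ has $\sum1/\omega_e\le2m/M+2m/M$. By Cauchy–Schwarz, $\tau=u(s_m)-u(s_0)$ satisfies $\tau^2\le4mQ/M$. A bypass whose tree edge has increment $x$ contributes $\theta(x^2+(\tau-x)^2)\le3\theta x^2+2\theta\tau^2$. The bypasses therefore contribute at most $3Q_0+2\tau^2$ in total. Since $m\ge9M^2$,
$$\mathcal E(u)\le(9M+8m/M)\,Q\le9mQ/M .$$

Thus $\lambda(S^*)\ge M/(9m)>8f^2/m$. By Lemma 4, every $f$-optimal tree is bad. Inequality (B) with $b\theta=1$ and Lemma 3 finish the proof. ∎

### A.5 Proof of Propositions 6 and 10

We use the matrix Chernoff bound (Tropp, 2012). Suppose independent positive semidefinite $k\times k$ matrices have norm at most $R$, and their expectations sum to $I$. Then their sum has an eigenvalue below $1/2$ with probability at most $ke^{-1/(8R)}$.

Both distributions satisfy $\pi_i\ge\ell_i/(2k)$, so this applies to $AA^\top$ with $R=2k/c$. The event $\mathcal G=\{AA^\top\succeq I/2\}$ thus has probability at least $1-1/k$. On $\mathcal G$, we have $\|Y\|_{\rm Fr}^2\le2\|YA\|_{\rm Fr}^2$ for every $Y$ with $k$ columns.

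Let $B$ have columns $E_{:,i_t}/\sqrt{c\pi_{i_t}}$, so that $\mathbb E\|B\|_{\rm Fr}^2\le\|E\|_{\rm Fr}^2$. The matrix $(XV_kA_T+B_T)A_T^{-1}V_k^\top$ has its columns in the span of $X_{:,S}$. It differs from $X$ by $E-B_TA_T^{-1}V_k^\top$. Since $EV_k=0$, we obtain the standard inequality
$$\|X-\Pi_SX\|_{\rm Fr}^2\le\|E\|_{\rm Fr}^2+\|B_TA_T^{-1}\|_{\rm Fr}^2.\tag{5}$$

Suppose that $\mathcal G$ holds and $T$ is $f$-dominant. Each row of $A_T^{-1}$ then has squared norm at most $2f^2c$. This gives two estimates. The first is
$$\|B_TA_T^{-1}\|_{\rm Fr}^2\le2f^2ck\,\|B_T\|_{\rm Fr}^2 .$$
Under leverage sampling, we bound $\|B_T\|_{\rm Fr}$ by $\|B\|_{\rm Fr}$. Under mixed sampling, $\|B_T\|_{\rm Fr}^2\le2k\|E\|_{\rm Fr}^2/c$ holds surely.

For the second, write $B_T=E_{:,S}\operatorname{Diag}((c\pi_{i_t})^{-1/2})_{t\in T}$. The selected indices are distinct and have nonzero leverage scores, so
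$$\|B_TA_T^{-1}\|_{\rm Fr}^2\le2f^2c\,\sigma_{k+1}^2\sum_{t=1}^c\frac{\mathbf 1\{\ell_{i_t}>0\}}{c\pi_{i_t}} .$$
The last sum has expectation $p$, and $p\sigma_{k+1}^2=\zeta\|E\|_{\rm Fr}^2$. Applying Markov's inequality to whichever estimate gives the smaller bound proves Proposition 6.

For Proposition 10, condition on a first phase in $\mathcal G$. Apply Theorem 1 with $Y=B$ and $Q$ an orthonormal basis of the row space of $A$. This gives $\mathbb E_T\|B-B_TA_T^{-1}A\|_{\rm Fr}^2\le(k+1)\|B\|_{\rm Fr}^2$. Hence
$$\mathbb E_T\|B_TA_T^{-1}\|_{\rm Fr}^2\le2\,\mathbb E_T\|B_TA_T^{-1}A\|_{\rm Fr}^2\le(4k+8)\|B\|_{\rm Fr}^2 .$$
Now use (5) and Markov's inequality for $\mathbf 1_{\mathcal G}\|B_TA_T^{-1}\|_{\rm Fr}^2$. ∎

### A.6 Proof of Theorem 8

#### A.6.1 Lower bound

Let $M=\lceil20(\alpha+2)\rceil$, $D=15000M$, $h=\lfloor\sqrt{k/(1+M+D)}\rfloor$ and $n=h^2$. Assume $n\ge30$.

**A banded Kahan matrix.** Let $U\in\mathbb R^{n\times n}$ have unit diagonal, entries $U_{ij}=-2/h$ for $1\le j-i\le h$, and zeros elsewhere. Let $\nu=\sqrt{1-5/n}$ and $H=\operatorname{Diag}(\nu,\dots,\nu^n)\,U$. Then $\|H\|_2\le3$ and $H_{jj}^2\ge e^{-6}$. For $j<l$,
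$$\sum_{i=j}^lH_{il}^2\le\tfrac45(\nu^{2j}-\nu^{2l})+\nu^{2l}<H_{jj}^2.\tag{6}$$
So the columns of $H$ have norm at most $1$, and pivoted QR selects them in order.

The solution of $U^\top x=\mathbf 1$ satisfies $x_j=1+\frac2h\sum_{\max(1,j-h)\le i<j}x_i$. By induction on $s$, we have $x_j\ge2^s$ whenever $j>sh$. Hence $x_n\ge2^{h-1}$, and
$$\sigma_{\min}(H)\le\sigma_{\min}(U)\le\varepsilon:=h2^{1-h}.$$

**The subspace.** Put $\phi_j=H_{:,j}/\sqrt{36M}$. For each $j$, take $M$ copies of $\phi_j/\sqrt{1-\|\phi_j\|^2}$, and call them *Kahan vectors*. The sum $F$ of their outer products satisfies $F\preceq HH^\top/18\preceq I/2$.

Split each of the $n$ terms of the spectral decomposition of $I-F$ into at least $D$ equal rank-one parts, using $k-n-Mn\ge Dn$ parts in all. The corresponding *filler vectors* span $\mathbb R^n$ and have squared norm at most $1/D<e^{-6}/(36M)$.

We now have $P=k-n\ge k/2$ vectors $\psi_i$, with $\sum_i\psi_i\psi_i^\top=I$ and $\|\psi_i\|^2\le1/18$. Let $V$ have the $2P$ rows
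$$v_{i,\pm}=\tfrac1{\sqrt2}(\pm e_i,\ \psi_i)\in\mathbb R^P\times\mathbb R^n .$$
Its columns are orthonormal, and its leverage scores lie in $[1/2,1]$. Up to a common factor, the columns of $A$ are among the unit vectors
$$a_{i,\pm}=(\pm e_i,\psi_i)/\sqrt{1+\|\psi_i\|^2}.$$

If a pair $\{(i,+),(i,-)\}$ is missed, $A$ has rank below $k$. By Lemma 11, for each $c$ the following therefore holds with probability at least $1-k^{-\alpha}$. Either $A$ has rank below $k$, so that $\gamma(S)=\infty$, or $A$ has rank $k$ and each $j$ has a Kahan copy whose pair is fully sampled. Consider the second case.

**The pivots.** A column from a pair not yet touched has squared residual at least $18/19$, because of its coordinate $e_i$. A column whose partner has been selected has squared residual at most $\|a_{i,+}+a_{i,-}\|^2\le2/9$. Every pair has a sampled member, so the first $P$ pivots consist of one column $a_{i,\epsilon_i}$ from each pair.

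The orthogonal complement of these pivots is the image of the isometry
$$u\mapsto\tfrac1{\sqrt2}\big((-\epsilon_i\psi_i^\top u)_i,\ u\big).$$
In these coordinates, the residual of $a_{i,-\epsilon_i}$ is $\sqrt2\,\psi_i/\sqrt{1+\|\psi_i\|^2}$. For a Kahan vector this equals $\sqrt2\,\phi_j$. By (6) and the bound on the fillers, the last $n$ pivots complete one Kahan pair for each $j=1,\dots,n$.

**The residual.** Let $u^*$ be a unit vector with $\|H^\top u^*\|\le\varepsilon$. Set $z_{i,\pm}=\psi_i^\top u^*/\sqrt2$ on Kahan pairs and $z_{i,\pm}=0$ on fillers. Then $\|z\|^2=u^{*\top}Fu^*\le\varepsilon^2$.

Suppose that $V(x,u)$ agrees with $z$ on one Kahan pair for each $j$. Adding the two equations of each pair gives $H^\top(u-u^*)=0$, so $u=u^*$. Agreement on all the fillers would instead force $u=0$, so $z\notin\operatorname{Span}V$.

The interpolant on $S$ thus has norm at least $1$. For large $k$, we get $\gamma(S)\ge(1-\varepsilon)^2/\varepsilon^2\ge2^h$. Lemma 3 with $\sigma^2=2^h$ and $r=1$ gives $\rho(S)\ge2^{h-1}$. ∎

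#### A.6.2 Upper bound

Work on the event $\mathcal G$ of Section A.5, and let $R$ be the triangular factor of $A_T$ in pivot order. Before step $j$, the residuals of the $c$ columns have total squared norm at least $(k-j+1)/2$. Hence $R_{jj}^2\ge(k-j+1)/(2c)$, while $R_{11}^2=k/c$. The nondecreasing sequence $t_j=\log(R_{11}^2/R_{jj}^2)$ therefore satisfies
$$0\le t_j\le\log\frac{2k}{k-j+1}.$$

Let $W_{il}=R_{il}/R_{ii}$. Fix $l$ and put $r_i=\sum_{j=i}^lR_{jl}^2$. The pivoting rule gives $r_i\le R_{ii}^2$. Thus $|W_{il}|\le1$, and $W_{il}^2\le1-r_{i+1}/r_i\le\log(r_i/r_{i+1})$ for $i<l$. Summing gives $\sum_{i=j}^{l-1}W_{il}^2\le t_l-t_j$. So, for every $\xi>0$ and $j<l$,
$$\sum_{i=j}^{l-1}|W_{il}|\le\sum_{i=j}^{l-1}a_i,\qquad a_i:=\frac12\Big(\xi+\frac{t_{i+1}-t_i}{\xi}\Big).\tag{7}$$

Suppose $\|W^\top x\|_\infty\le1$. We bound $x$ successively on the intervals
$$I_s=\{j:\ k2^{-s-1}<k-j+1\le k2^{-s}\},\qquad 0\le s\le\log_2k .$$
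Let $j_0=\min I_s$ and $G=\max\{1,|x_1|,\dots,|x_{j_0-1}|\}$. For $l\in I_s$,
$$|x_l|\le kG+\sum_{i=j_0}^{l-1}|W_{il}|\,|x_i| .$$
The increasing sequence $g_l=kG\prod_{i=j_0}^{l-1}(1+a_i)$ satisfies $g_l=kG+\sum_{i=j_0}^{l-1}a_ig_i$. Summation by parts and (7) give
$$\sum_{i=j_0}^{l-1}|W_{il}|\,g_i\le\sum_{i=j_0}^{l-1}a_ig_i .$$
By induction, $|x_l|\le g_l$ on $I_s$.

On this interval $t_j\le s+2$, and $|I_s|\le k2^{-s}$. The choice $\xi=(k2^{-s})^{-1/2}$ yields
$$g_l\le kG\exp\big(\tfrac12(s+3)2^{-s/2}\sqrt k\big).$$
Multiplying over $s$ gives $\|x\|_\infty\le k^{1+\log_2k}e^{10\sqrt k}$. Hence $\|W^{-1}\|_2\le e^{O(\sqrt k)}$, and
$$\|A_T^{-1}\|_2^2\le\|W^{-1}\|_2^2/R_{kk}^2\le c\,e^{C\sqrt k}.$$
Inequality (5) and Markov's inequality for $\|B\|_{\rm Fr}^2$ complete the proof. ∎
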